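# A SHORT PROOF OF THE CONTRACTION RATE FOR REGULARIZING PRIORS IN LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

A function $x$ is observed through $\hat Y=Kx+U$, where $K$ is a linear operator between Hilbert spaces and $U$ is a noise. For a scaled Gaussian prior linked to $K$ and to the noise covariance, and for a true function in a prescribed range of smoothness, Florens and Simoni obtained the rate of convergence of the posterior mean and the rate of contraction of the posterior distribution. Their proof rests on the Heinz inequality for fractional powers of non-commuting operators.

We derive both results from the scalar inequality $z^t\le 1+z^p$, valid for $z>0$ and $0\le t\le p$. It gives one operator bound, which controls both the bias and the posterior spread. No interpolation of operators is used, and only the lower half of the link condition is needed. We also show by an example that the empirical Bayes oracle inequality in the 2010 version of their paper is false as stated.

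**1. Introduction.** Let $\mathcal X$ and $\mathcal Y$ be real, separable, infinite dimensional Hilbert spaces, and let $K:\mathcal X\to\mathcal Y$ be bounded and linear. The unknown $x$ has to be recovered from

$$\hat Y=Kx+U,\tag{1.1}$$

where the noise $U$ has covariance $\delta\Sigma$ and $\delta\downarrow0$. Florens and Simoni [6] give $x$ a Gaussian prior with covariance $(\delta/\alpha)L^{-2s}$, where $L$ generates a Hilbert scale. Their main result, Theorems 2.2 and 2.4 of [6], bounds the risk of the posterior mean and shows that the posterior contracts at the same rate. Throughout, we refer to the 2010 text and its numbering.

When the operators are diagonal in a common basis, such rates are computed coordinate by coordinate, as in [8]. The difficulty is that the posterior involves both $L$ and $B^*B$, where $B=\Sigma^{-1/2}KL^{-s}$, and these need not commute. Following the deterministic theory that began with Natterer [13], the proof in [6] converts powers of $L$ into fractional powers of $B^*B$. The conversion is Corollary 8.22 of [5], a consequence of the Heinz inequality. Mathé [12] extends this route by means of operator concave functions and an interpolation theorem for operators.

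Other routes are known. Agapiou, Larsson and Stuart [1] use a weak formulation for the unbounded posterior precision, under several further norm comparisons between the operators. Gugushvili, van der Vaart and Yan [7] use tests, prior mass bounds and Galerkin approximation. Dolera, Favaro and Giordano [3] use Wasserstein dynamics. The last two methods also reach non-conjugate models.

The purpose of this paper is to show that the conversion can be omitted. Put $S=(I+B^*B/\alpha)^{-1/2}$. The bias operator and the posterior covariance are, up to a scalar, products of the form $(L^{-s}S)(SL^{-t})$. It therefore suffices to bound $\|L^{-t}S\|$, and this takes one line (Lemma 1). Apart from basic facts on Hilbert space operators and Gaussian vectors, the proof of the main theorem uses only the inequalities of Jensen and Markov.

The closest earlier arguments are these. Lemma 1 is a bounded, square-root form of the estimates for the inverse precision in Section 6 of [1]. For deterministic noise, Egger and Hofmann [4] showed by a variational argument that a one-sided stability bound suffices in the same range of smoothness. The fact that the posterior spread dominates the sampling variance was pointed out in [9]; see also Proposition 2.1 of [2]. Our contribution is to obtain the whole statistical theorem, including the trace term, from the one bound.

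The next two subsections fix the model and the assumptions. Section 2 states the main theorem and its minimax form for geometric spectra. Section 3 gives a counterexample to the other principal claim of [6], its Theorem 3.2. Proofs are collected in Section 4.

We write $\mathcal R$, $\mathcal D$ and $\operatorname{tr}$ for range, domain and trace. The letters $c$ and $C$ denote positive constants that do not depend on $\delta$ or $\alpha$, and $u\asymp v$ means $cv\le u\le Cv$.

1.1. *Sampling distribution.* The operator $\Sigma$ is self-adjoint, positive, injective and trace class. The noise $U$ is a random element of $\mathcal Y$ with mean zero and covariance $\delta\Sigma$. It is Gaussian only where we say so. Probability and expectation under a true value $x_*$ are written $P^{x_*}$ and $\mathbf E_{x_*}$.

1.2. *Prior measure and main assumptions.* We keep the labels of [6].

ASSUMPTION A.1. $\mathcal R(K)\subset\mathcal D(\Sigma^{-1/2})$.

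ASSUMPTION A.2. *$L$ is a densely defined, self-adjoint, strictly positive operator in $\mathcal X$. For some $a,s,m>0$, the operator $L^{-2s}$ is trace class and*

$$m\|L^{-a}v\|\le\|\Sigma^{-1/2}Kv\|,\qquad v\in\mathcal X.\tag{1.2}$$

Thus $\mathcal X$ has an orthonormal basis $(e_k)$ with $Le_k=l_ke_k$ and $0<l_k\uparrow\infty$. We write $\|v\|_\beta=\|L^\beta v\|$ and $\mathcal X_\beta(R)=\{v\in\mathcal D(L^\beta):\|v\|_\beta^2\le R\}$ for $R>0$. Under the prior, $x$ is independent of $U$ and

$$x\sim\mathcal N\Big(x_0,\frac\delta\alpha L^{-2s}\Big),\qquad \alpha\in\Lambda=(0,\bar\alpha],\tag{1.3}$$

where $\bar\alpha>0$ is fixed.

ASSUMPTION B. *$x_*-x_0=L^{-\beta}\rho_*$ for some $\rho_*\in\mathcal X$.*

ASSUMPTION C.1. $\mathcal R(KL^{-s})\subset\mathcal D(\Sigma^{-1})$.

ASSUMPTION C.2. $s\le\beta\le 2s+a$.

By C.1 and the closed graph theorem, $G:=\Sigma^{-1}KL^{-s}$ is bounded. Hence so is $B=\Sigma^{1/2}G$.

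ASSUMPTION C.3. *$(B^*B)^\gamma$ is trace class for some $\gamma\in(0,1]$.*

These hypotheses are weaker than those of [6], which also require $a\le s$ and, for some $\bar m<\infty$,

$$\|\Sigma^{-1/2}Kv\|\le\bar m\|L^{-a}v\|,\qquad v\in\mathcal X.\tag{1.4}$$

We use (1.4) only for the minimax lower bound in Corollary 1.

**2. Main results.** Define the bounded operators

$$S=\Big(I+\frac1\alpha B^*B\Big)^{-1/2},\qquad A=\frac1\alpha L^{-s}S^2G^*,\qquad V=\frac\delta\alpha L^{-s}S^2L^{-s},$$

and the estimator

$$\hat x_\alpha=x_0+A(\hat Y-Kx_0).$$

Since $\alpha^{-1}S^2=(\alpha I+B^*B)^{-1}$ and $G=\Sigma^{-1/2}B$, this is the estimator of [6]. The following description of the posterior is known [6, 9, 11]. We prove it to keep the argument self-contained.

THEOREM 2.1. *Let Assumptions A.1, A.2 and C.1 hold and let $U$ be Gaussian. Then the posterior distribution of $x$ is $\mu_\delta^Y=\mathcal N(\hat x_\alpha,V)$, and*

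$$\delta\operatorname{tr}(A\Sigma A^*)\le\operatorname{tr}V.\tag{2.1}$$

2.1. *Asymptotic analysis.* The next statement is the main theorem. Parts (i) and (ii) give Theorem 2.2 of [6], and part (iii) gives its Theorem 2.4.

THEOREM 2.2. *Let Assumptions A.1, A.2, B and C.1–C.3 hold.*

(i) *There is a constant $C$, not depending on $x_*$, such that for all $\delta>0$ and $\alpha\in\Lambda$,*

$$\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2\le C\Big(\alpha^{\frac\beta{a+s}}\|x_*-x_0\|_\beta^2+\delta\alpha^{-\frac{\gamma(a+s)+a}{a+s}}\Big).\tag{2.2}$$

*In particular, $\hat x_\alpha\to x_*$ in $P^{x_*}$-probability if $\alpha\to0$ and $\delta\alpha^{-\frac{\gamma(a+s)+a}{a+s}}\to0$.*

(ii) *Fix $k_1>0$ and put*

$$\alpha=k_1\delta^{\frac{a+s}{\beta+a+\gamma(a+s)}},\qquad\varepsilon_\delta^2=\delta^{\frac\beta{\beta+a+\gamma(a+s)}}.$$

*Then, for every $R>0$,*

$$\limsup_{\delta\to0}\ \sup_{x_*-x_0\in\mathcal X_\beta(R)}\varepsilon_\delta^{-2}\,\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2<\infty.$$

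(iii) *With the same $\alpha$, the measure $\mu_\delta^Y=\mathcal N(\hat x_\alpha,V)$ satisfies, for every $R>0$ and every $M_\delta\to\infty$,*

$$\sup_{x_*-x_0\in\mathcal X_\beta(R)}\mathbf E_{x_*}\,\mu_\delta^Y\{x:\|x-x_*\|>M_\delta\varepsilon_\delta\}\to0.$$

REMARK 2.1. As in [6], the actual noise need not be Gaussian in Theorem 2.2. In that case $\mu_\delta^Y$ is the posterior computed from the Gaussian working model.

2.2. *Operators with geometric spectra.* Suppose that $l_k\asymp k$, which forces $s>1/2$. The same estimates then give the known minimax rate for Hilbert scales (see [10]), without Assumption C.3.

COROLLARY 1. *Let Assumptions A.1, A.2, C.1 and C.2 hold, let $l_k\asymp k$ and fix $R>0$. If $\alpha\asymp\delta^{\frac{a+s}{\beta+a+1/2}}$, the conclusions of Theorem 2.2(ii) and (iii) hold with*

$$\varepsilon_\delta^2=\delta^{\frac\beta{\beta+a+1/2}}.$$

*If moreover (1.4) holds and $U$ is Gaussian, then for $\delta\le1$ every estimator $\tilde x$ satisfies*

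$$\sup_{x_*-x_0\in\mathcal X_\beta(R)}\mathbf E_{x_*}\|\tilde x-x_*\|^2\ge c\,\varepsilon_\delta^2.$$

This is the rate in Corollary 2 of [6]. We make no claim about the exact constant displayed there.

**3. Empirical Bayes selection of $\alpha$.** Theorem 3.2 of [6] concerns geometric spectra and a root $\hat\alpha$ of the marginal likelihood equation. It asserts that the risk of $\hat x_{\hat\alpha}$ is within a constant factor of the smallest risk over deterministic $\alpha\in\Lambda$. One of its hypotheses is an unresolved cross-reference. The proof given there indicates that it asks the coefficients of $x_*-x_0$ to be of exact order $j^{-b_0}$, with $b_0>\beta+1/2$.

The assertion is false. The reason is the one found by Szabó, van der Vaart and van Zanten [14] in the direct white noise model: the marginal likelihood undersmooths when the truth is much smoother than the prior. To exhibit this under the hypotheses of [6], take Gaussian noise, $\mathcal X=\mathcal Y=\ell^2$, and

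$$Le_j=je_j,\quad K=\Sigma=L^{-2},\quad a=s=1,\quad\beta=2,\quad x_0=0,\quad x_*=\sum_jj^{-3}e_j.\tag{3.1}$$

Here $\Sigma^{-1/2}K=G=L^{-1}$ and $B=L^{-2}$. All the assumptions of [6] hold, with $b_0=3$ and any $\gamma\in(1/4,1]$. Put

$$w_j=w_j(\alpha)=\frac1{1+\alpha j^4},\qquad z_j=\frac{j\langle\hat Y,e_j\rangle}{\sqrt\delta}.$$

After multiplication by $2\alpha$, the likelihood equation (3.3) of [6] reads

$$F(\alpha):=\sum_jw_j-\sum_jw_j(1-w_j)z_j^2=0.\tag{3.2}$$

THEOREM 3.1. *In model (3.1), equation (3.2) has a root in $\Lambda$ with probability tending to one. Let $\hat\alpha$ be any $\Lambda$-valued statistic that solves (3.2) with probability tending to one. Then $\hat\alpha=\mathcal O_p(\delta^{4/5})$ and, for small $\delta$,*

$$\mathbf E_{x_*}\|\hat x_{\hat\alpha}-x_*\|^2\ge c\,\delta^{2/5},\qquad\inf_{\alpha\in\Lambda}\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2\le C\delta^{4/7}.$$

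*In particular, the ratio of the two risks tends to infinity.*

REMARK 3.1. The argument in Section 4.8 of [6] treats

$$c_4=\int_0^\infty \frac{u^{2(s-b_0)}}{(1+u^{2(a+s)})^{2}}\,du$$

as a finite constant. The integral diverges at zero, because $b_0>\beta+1/2\ge s+1/2$. Theorem 3.1 concerns the 2010 statement only, and we make no claim about the revised journal version.

**4. Proofs.** Put $p=a+s$ and define $h>0$ by $\alpha=m^2h^{2p}$. Applying (1.2) to $L^{-s}v$ gives

$$m\|L^{-p}v\|\le\|Bv\|,\qquad v\in\mathcal X.\tag{4.1}$$

LEMMA 1. *Under Assumptions A.1, A.2 and C.1, $\|SL^{-t}\|=\|L^{-t}S\|\le h^t$ for $0\le t\le p$.*

PROOF. Use $z^t\le1+z^p$ with $z=(hl_k)^{-2}$ in each coordinate of $v$, and then (4.1):

$$h^{-2t}\|L^{-t}v\|^2\le\|v\|^2+h^{-2p}\|L^{-p}v\|^2\le\|v\|^2+\frac1\alpha\|Bv\|^2=\|S^{-1}v\|^2.$$

Taking $v=Su$ gives $\|L^{-t}S\|\le h^t$. The operator $SL^{-t}$ is the adjoint of $L^{-t}S$. $\square$

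4.1. *Proof of Theorem 2.1.* Since $KL^{-s}=\Sigma G$, we have $G^*KL^{-s}=B^*B=\alpha(S^{-2}-I)$. Hence

$$(I-AK)L^{-s}=L^{-s}S^2.\tag{4.2}$$

Under the joint law of $(x,U)$, consider the centered Gaussian residual

$$r=x-\hat x_\alpha=(I-AK)(x-x_0)-AU.$$

By (4.2), $\operatorname{Cov}(r,x)=V$. Since $G^*\Sigma=L^{-s}K^*$, we also have $\delta A\Sigma=VK^*$. Therefore

$$\operatorname{Cov}(r,\hat Y)=VK^*-\delta A\Sigma=0.$$

The pair $(r,\hat Y)$ is jointly Gaussian, so $r$ is independent of $\hat Y$, and $\operatorname{Cov}(r,r)=\operatorname{Cov}(r,x)=V$. Thus $x=\hat x_\alpha+r$ has conditional law $\mathcal N(\hat x_\alpha,V)$ given $\hat Y$.

The two terms of $r$ are independent and centered, so $\mathbf E\|AU\|^2\le\mathbf E\|r\|^2$. This is (2.1). $\square$

4.2. *Proof of Theorem 2.2.* Write $\hat x_\alpha-x_*=AU-b$, where $b=(I-AK)(x_*-x_0)$. Inequality (2.1) involves only the operators. So for any centered noise with covariance $\delta\Sigma$,

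$$\mathbf E_{x_*}\|\hat x_\alpha-x_*\|^2\le\|b\|^2+\operatorname{tr}V,\qquad\mathbf E_{x_*}\!\int\|x-x_*\|^2\mu_\delta^Y(dx)\le\|b\|^2+2\operatorname{tr}V.\tag{4.3}$$

*The bias.* By Assumption B and (4.2), $b=(L^{-s}S)(SL^{-(\beta-s)})\rho_*$. Assumption C.2 says exactly that $0\le\beta-s\le p$. Lemma 1 thus applies to both factors:

$$\|b\|\le h^s\,h^{\beta-s}\|\rho_*\|=h^\beta\|x_*-x_0\|_\beta.\tag{4.4}$$

*The spread.* The norm $\|SL^{-s}e_k\|$ is at most $h^s$ by Lemma 1, and at most $l_k^{-s}$ because $\|S\|\le1$. Hence

$$\operatorname{tr}V=\frac\delta\alpha\sum_k\|SL^{-s}e_k\|^2\le\frac\delta\alpha\sum_k\min(h,l_k^{-1})^{2s}.\tag{4.5}$$

It remains to express this in terms of $\gamma$. By C.3, $B^*B$ has an orthonormal eigenbasis $(\psi_j)$. Jensen's inequality with the weights $\langle\psi_j,e_k\rangle^2$, $k\ge1$, followed by (4.1), gives

$$\operatorname{tr}L^{-2\gamma p}=\sum_j\|L^{-\gamma p}\psi_j\|^2\le\sum_j\|L^{-p}\psi_j\|^{2\gamma}\le m^{-2\gamma}\operatorname{tr}(B^*B)^\gamma<\infty.$$

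Since also $\operatorname{tr}L^{-2s}<\infty$, the trace of $L^{-2d}$ is finite for $d=\min(s,\gamma p)$. The $k$-th term of the last sum in (4.5) is at most $h^{2(s-d)}l_k^{-2d}$. As $d\le\gamma p$ and $h$ is bounded for $\alpha\in\Lambda$,

$$\operatorname{tr}V\le\frac\delta\alpha\,h^{2(s-d)}\operatorname{tr}L^{-2d}\le C\,\frac\delta\alpha\,h^{2(s-\gamma p)}=C'\delta\alpha^{-\frac{\gamma p+a}p}.\tag{4.6}$$

*Conclusion.* Inserting (4.4) and (4.6) in (4.3) proves (2.2), and convergence in probability follows by Markov's inequality. For the $\alpha$ of (ii), both $\|b\|^2$ and $\operatorname{tr}V$ are $\mathcal O(\varepsilon_\delta^2)$, uniformly over $x_*-x_0\in\mathcal X_\beta(R)$. This proves (ii). By Markov's inequality and the second bound in (4.3), the supremum in (iii) is $\mathcal O(M_\delta^{-2})$. $\square$

4.3. *Proof of Corollary 1.* Since $l_k\ge ck$ and $s>1/2$, (4.5) gives

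$$\operatorname{tr}V\le\frac\delta\alpha\int_0^\infty\min\big(h,(cu)^{-1}\big)^{2s}du=C\delta h^{-2a-1}.$$

The choice of $\alpha$ means $h\asymp\delta^{1/(2\beta+2a+1)}$, so $h^{2\beta}\asymp\delta h^{-2a-1}\asymp\varepsilon_\delta^2$. The upper bounds follow from (4.3) and (4.4) as before.

The lower bound is a standard application of Assouad's lemma ([15], Theorem 2.12), which we use in the following form. Let $(P_\omega)$ be laws indexed by $\omega\in\{0,1\}^n$, with Kullback–Leibler divergence at most $\kappa$ whenever the indices differ in one coordinate. Then every estimator of $\omega$ has maximal expected Hamming error at least $ne^{-\kappa}/4$.

Take $n=\lceil\delta^{-1/(2\beta+2a+1)}\rceil$, $\tau^2=c_0n^{-2\beta-1}$ and

$$x_\omega=x_0+\tau\sum_{k=1}^n\omega_ke_{n+k}.$$

For a small constant $c_0>0$, every $x_\omega-x_0$ lies in $\mathcal X_\beta(R)$. By (1.4), the divergence between the laws of $\hat Y$ at two indices differing only in coordinate $k$ is

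$$\frac{\tau^2}{2\delta}\|\Sigma^{-1/2}Ke_{n+k}\|^2\le\frac C\delta\,n^{-2\beta-2a-1}\le C.$$

Round each $\langle\tilde x-x_0,e_{n+k}\rangle/\tau$ to the nearest point of $\{0,1\}$. This estimates $\omega$, and each wrong coordinate contributes at least $\tau^2/4$ to $\|\tilde x-x_\omega\|^2$. The maximal risk is therefore at least $cn\tau^2\asymp\varepsilon_\delta^2$. $\square$

4.4. *Proof of Theorem 3.1.* The bound on the infimum is Corollary 1 with $a=1$ and $\beta=2$. In model (3.1) there are independent standard normal variables $\xi_j$ such that, for all $\alpha$,

$$z_j=\delta^{-1/2}j^{-4}+\xi_j,\qquad\langle\hat x_\alpha-x_*,e_j\rangle=w_j\sqrt\delta\,j\xi_j-(1-w_j)j^{-3}.\tag{4.7}$$

*Location of the roots.* We have $\sum_jw_j\le\int_0^\infty(1+\alpha u^4)^{-1}du\le2\alpha^{-1/4}$. With probability tending to one, $z_1^2\ge1/(4\delta)$. On this event, keeping only $j=1$ in the second sum of (3.2) gives

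$$F(\alpha)\le2\alpha^{-1/4}-\frac\alpha{4\delta(1+\bar\alpha)^2},\qquad\alpha\in\Lambda.$$

So $F<0$ on $(C_0\delta^{4/5},\bar\alpha]$ for some constant $C_0$. Hence the event $E=\{\hat\alpha\le C_0\delta^{4/5}\}$ has probability tending to one.

*Existence of a root.* Almost surely $\sum_jj^{-4}z_j^2<\infty$, so $F$ is continuous on $\Lambda$. At $\alpha=\delta$ we have $w_j(1-w_j)j^{-8}/\delta=w_j^2j^{-4}$. With $W=\sum_jw_j(\delta)^2$, this gives

$$\mathbf E_{x_*}F(\delta)=\sum_jw_j^2(1-j^{-4})\ge W-2,$$

$$\operatorname{Var}F(\delta)=\sum_jw_j^2(1-w_j)^2\Big(2+\frac{4j^{-8}}\delta\Big)\le6W.$$

Since $W\to\infty$, Chebyshev's inequality and the previous step show that $F(\delta)>0>F(\bar\alpha)$ with probability tending to one. A root then exists.

*The risk.* Let $n=\lceil\delta^{-1/5}\rceil$. On $E$ we have $w_j(\hat\alpha)\ge c$ for all $j\le2n$. When $\xi_j<0$, the two terms of the error in (4.7) have the same sign. Hence

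$$\mathbf E_{x_*}\|\hat x_{\hat\alpha}-x_*\|^2\ge c^2\delta\sum_{n<j\le2n}j^2\,\mathbf E_{x_*}\big[\xi_j^2\mathbf 1_{\{\xi_j<0\}}\mathbf 1_E\big].$$

By the Cauchy–Schwarz inequality, each expectation on the right is at least $\frac12-\sqrt{3P^{x_*}(E^c)}$, which exceeds $\frac14$ for small $\delta$. The risk is then at least $c^2\delta n^3/4\ge c^2\delta^{2/5}/4$. $\square$
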